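\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\defas}{\stackrel{\text{\tiny def}}{=}}
\newcommand{\laint}{\ensuremath{\mathcal{LA}(\mathbb{Z})}}
\newcommand{\larat}{\ensuremath{\mathcal{LA}(\mathbb{Q})}}
\newcommand{\sref}[1]{\S\ref{#1}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{0}}

\title{A Simple Proof of Interpolation for Cutting Planes\\
in Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
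\noindent
Let $A$ and $B$ be conjunctions of linear equations and inequalities over the
integers. Griggio, Le and Sebastiani, building on work of Pudl\'ak, showed that
every cutting-plane refutation of $A\land B$ yields a Craig interpolant that is
a single inequality with ceiling functions and whose size, as a DAG, is linear
in that of the refutation. Both arguments divide every line of the refutation
between $A$ and $B$, and check that each inference respects the division.

\noindent
In this article we give a proof in which no line is divided. A refutation
defines a nondecreasing function of its hypotheses, and the interpolant is that
function with the hypotheses of $B$, and the variables local to $A$, replaced
by zero. Its correctness follows from one identity, which mentions neither $A$
nor $B$, and two uses of monotonicity. The validity of the original annotated
rules, and the inductiveness of sequences of interpolants taken from one
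refutation, follow in a few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{Craig interpolant} explains the inconsistency of two formulas $A$ and
$B$ in the vocabulary that they share: it is a consequence of $A$, written in
that vocabulary, which contradicts $B$. Model checkers use interpolants to
refine abstractions and to guess invariants, and usually obtain them from the
refutations found by an SMT solver (see \cite{Rum26} for a survey).

For linear inequalities over the rationals (\larat), the construction and its
proof are very short. A refutation is a nonnegative combination of the
hypotheses in which all variables cancel, and the part of the combination that
comes from $A$ is an interpolant \cite{Pud97,McM05}.

Over the integers (\laint) there are two obstacles. The first is that the usual
signature is too poor \cite{McM05}: an interpolant for $(y=2x)$ and $(y=2z+1)$
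must say that $y$ is even. The second is that refutations need rounding steps,
which may be applied to inequalities containing local variables of both $A$ and
$B$. Griggio, Le and Sebastiani \cite[\S4]{GLS12} overcame both by adding the
ceiling function to the signature and adapting a construction of Pudl\'ak
\cite{Pud97}. Their main theorem is that, for conjunctions $A$ and $B$ of linear
equations and inequalities, an arbitrary cutting-plane refutation of $A\land B$
can be turned into an interpolant of linear size consisting of one inequality.

The proofs in \cite{Pud97,GLS12} follow a common plan. Every derived inequality
is split into a part owed to $A$ and a part owed to $B$. An induction then
maintains that each part follows from its own side and uses only the variables
of that side, and that the two parts together account for the whole. At a
rounding step the parts have to be reconciled, which is done by the
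subadditivity of the ceiling.

Here we show that the splitting can be dropped. After fixing the notation
(\sref{sec:background}), we proceed in two steps.

First (\sref{sec:function}), we regard the constant at the root of a refutation
as a function $F$ of the constants at its leaves. This is a \emph{Chv\'atal
function}, a classical notion of integer programming \cite{BJ82}. We need one
identity about it, whose inductive proof involves no partition, no annotation
and no entailment.

Second (\sref{sec:main}), we argue as over the rationals, with $F$ in place of
the linear combination. If $A$ is $\bt_A\le\bz$ and $B$ is $\bt_B\le\bz$, the
argument is the chain
\[
  0 \;=\; F(\bz,\bz)
  \;\underset{\text{if $A$ holds}}{\ge}\; F(\bt_A,\bz)
  \;\underset{\text{if $B$ holds}}{\ge}\; F(\bt_A,\bt_B) \;>\; 0,
\]
whose middle term depends only on the shared variables. Subadditivity is never
used.

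The interpolant obtained in this way is the one computed in \cite{GLS12}, so our
contribution is the proof. We also recover the rule-by-rule form in which the
theorem is stated there (\sref{sec:sequents}), and we treat sequences of
interpolants (\sref{sec:sequences}). In \sref{sec:modular}, which is independent
of the rest, we give a short proof for the calculus with modular equalities of
\cite[Theorem~3.6]{GLS12}. Earlier work is discussed in \sref{sec:related}, and
\sref{sec:concl} concludes.

\section{Background: interpolation and cutting planes}
\label{sec:background}

Our notation is close to that of \cite{GLS12}.
\begin{itemize}
\item $A$ and $B$ are conjunctions of inequalities $(t\le 0)$. An equation
  $(t=0)$ counts as the two inequalities $(t\le0)$ and $(-t\le0)$.
\item The variables range over $\mathbb{Z}$ and form a vector $v=(x,y,z)$. Those
  in $x$ are \emph{$A$-local} (absent from $B$), those in $z$ are
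  \emph{$B$-local} (absent from $A$), and those in $y$ are \emph{common}.
\item A \emph{linear term} is written $t=\ell+c$, where the \emph{linear part}
  $\ell=\ell(v)$ is a linear form with integer coefficients and the
  \emph{constant} $c$ is an integer. General terms may also contain division by
  positive integers and the ceiling $\lceil\cdot\rceil$.
\item $t\preceq A$ means that every variable of $t$ occurs in $A$.
\item Vectors are compared componentwise.
\end{itemize}

\subsection{Interpolants}

An \emph{interpolant} for $(A,B)$ is a formula $I$ such that $A\models I$,
$B\land I\models\bot$, and only common variables occur in $I$. As in
\cite{GLS12}, we work with conjunctions. Boolean structure is a separate matter,
handled there by the scheme of \cite{McM05}.

\subsection{Cutting-plane proofs}

\begin{defi}[Derivation, refutation]
A \emph{derivation} is a finite rooted DAG of inequalities with linear terms, in
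which every node other than a leaf is obtained by one of the following rules:
\begin{enumerate}[(1)]
\item \textbf{Comb}\quad
  $\dfrac{(t_1\le0)\qquad(t_2\le0)}{(a_1t_1+a_2t_2\le0)}$\quad
  for integers $a_1,a_2>0$;
\item \textbf{Division}\quad
  $\dfrac{(\ell+c\le0)}{(\ell/d+\ceil{c/d}\le0)}$\quad
  for an integer $d>0$ dividing every coefficient of $\ell$.
\end{enumerate}
It is a \emph{refutation} of $A\land B$ if every leaf belongs to $A$ or to $B$
and the root is $(c\le0)$ for a constant $c>0$.
\end{defi}

Every conjunction with no integer solution has a refutation
\cite[Chapter~23]{Sch86}; our proofs do not depend on this fact. Sizes of
derivations and of terms are measured on their DAG representations, with numbers
written in binary.

\section{From cutting-plane proofs to interpolants}
\label{sec:interpolation}

\subsection{The function of a derivation}
\label{sec:function}

Whether a rule is applicable depends only on the linear parts of its premises.
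We can therefore leave the constants of the leaves undetermined, and record what
the derivation does to them.

\begin{defi}[Function of a node]\label{def:function}
Consider a derivation with leaves $(t_i\le 0)$, where $t_i=\ell_i+c_i$ for
$1\le i\le m$. Put $\bc\defas(c_1,\dots,c_m)$ and
$L(v)\defas(\ell_1(v),\dots,\ell_m(v))$. For each node $N$ define a term $F_N$
in the arguments $\bu=(u_1,\dots,u_m)\in\mathbb{Q}^m$ by
\[
  F_N\defas
  \begin{cases}
    u_i & \text{if $N$ is the $i$-th leaf,}\\
    a_1F_{N_1}+a_2F_{N_2} & \text{if $N$ comes from $N_1,N_2$ by Comb,}\\
    \ceil{F_{N_1}/d} & \text{if $N$ comes from $N_1$ by Division.}
  \end{cases}
\]
\end{defi}

These clauses repeat what the rules do to constants, so $F_N(\bc)$ is the
constant of $N$. Moreover, $F_N$ is \emph{nondecreasing} and $F_N(\bz)=0$, since
it is composed of operations with these two properties.

\begin{lem}\label{lem:shift}
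If $N$ has linear part $\ell$, then for all $\bu\in\mathbb{Q}^m$ and all integer
vectors $v$,
\[
  F_N(\bu+L(v)) = F_N(\bu)+\ell(v).
\]
\end{lem}

\begin{proof}
The identity holds at the leaves and is preserved by linear combinations. If it
holds for the premise $N_1$ of a Division, with linear part $\ell$, then it
holds for the conclusion, because $\ell(v)/d$ is an integer:
\[
  \ceil{\frac{F_{N_1}(\bu)+\ell(v)}{d}}
  = \ceil{\frac{F_{N_1}(\bu)}{d}}+\frac{\ell(v)}{d}. \qedhere
\]
\end{proof}

\subsection{The interpolant}
\label{sec:main}

Given a refutation of $A\land B$, list the leaves from $A$ before those from
$B$. (A leaf that belongs to both may be put in either group.) Let $\bt_A(x,y)$
and $\bt_B(y,z)$ be the vectors of terms of the two groups, so that
$(\bt_A,\bt_B)=\bc+L(x,y,z)$.

\begin{thm}\label{thm:main}
Let $P$ be a refutation of $A\land B$, and let $F$ be the function of its root.
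Then
\[
  I\;\defas\;\bigl(F(\bt_A(0,y),\bz)\le0\bigr)
\]
is an interpolant for $(A,B)$, of size linear in the size of $P$.
\end{thm}

\begin{proof}
The root $(c\le0)$ has linear part zero, so by Lemma~\ref{lem:shift} adding
$L(v)$ to the argument of $F$ does not change its value. For $v=(x,0,0)$, since
$x$ does not occur in $B$, and for $v=(x,y,z)$, this gives respectively
\begin{equation}\label{eq:two}
  F(\bt_A(0,y),\bz)=F(\bt_A,\bz)
  \qquad\text{and}\qquad
  c=F(\bc)=F(\bt_A,\bt_B).
\end{equation}
Thus $I$ is equivalent to $F(\bt_A,\bz)\le0$.
\begin{enumerate}[(1)]
\item If $A$ holds, then $\bt_A\le\bz$, so $F(\bt_A,\bz)\le F(\bz,\bz)=0$ and
  $I$ is true.
\item If $B$ holds, then $\bt_B\le\bz$, so
  $F(\bt_A,\bz)\ge F(\bt_A,\bt_B)=c>0$ and $I$ is false.
\item Only the variables $y$ occur in $I$.
\end{enumerate}
Finally, $I$ is built on the DAG of $P$, with the same multipliers and divisors,
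and with some monomials deleted from the leaves. This gives the bound on its
size.
\end{proof}

\begin{exa}
Take the family of problems of \cite{KLR10}, also used in \cite{GLS12}, where
$n>1$ is an integer, $A\defas(t_1\le0)\land(t_2\le0)$,
$B\defas(t_3\le0)\land(t_4\le0)$, and
\begin{align*}
  t_1&\defas y+2nx, & t_2&\defas -y-2nx-n+1,\\
  t_3&\defas -y-2nz+1, & t_4&\defas y+2nz-n.
\end{align*}
Dividing $(t_1+t_3\le0)$ by $2n$ gives $(x-z+1\le0)$. Adding $2n$ times this
inequality to $(t_2+t_4\le0)$ gives $(1\le0)$. Hence
\[
  F(\bu)=2n\ceil{\frac{u_1+u_3}{2n}}+u_2+u_4,
\]
and substituting $\bu=(y,\,-y-n+1,\,0,\,0)$ yields the interpolant
$\bigl(2n\ceil{\frac{y}{2n}}-y-n+1\le0\bigr)$.
\end{exa}

\subsection{Recovering the annotated rules}
\label{sec:sequents}

In \cite{GLS12} the result is phrased in terms of annotated sequents.
Theorem~\ref{thm:main} does not need them, but we show that this formulation
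follows from Lemma~\ref{lem:shift} as well.

\begin{defi}[{Valid sequent \cite[Definition~4.2]{GLS12}}]\label{def:valid}
A sequent $(A,B)\vdash(t\le0)\,[t'\le0]$ is \emph{valid} if
\begin{enumerate}[(1)]
\item $A\models(t'\le0)$;
\item $B\models(t\le t')$;
\item $t'\preceq A$ and $(t-t')\preceq B$.
\end{enumerate}
\end{defi}

Like monomials are collected in $t-t'$. So, for $t=\ell+c$, condition~(3) says
that $t'=\ell(x,0,0)+r$ for some term $r$ over the common variables. The rules
of \cite{GLS12} set $t'\defas t$ at a leaf from $A$ (\textbf{Hyp-A}) and
$t'\defas0$ at a leaf from $B$ (\textbf{Hyp-B}); both sequents are plainly
valid. \textbf{Comb} turns the annotations $t_1',t_2'$ into $a_1t_1'+a_2t_2'$,
and \textbf{Division} turns $\ell(x,0,0)+r$ into
$\ell(x,0,0)/d+\ceil{r/d}$.\footnote{The rule is displayed in \cite{GLS12} with
a linear $r$. We allow $r$ to contain ceilings, as it does when divisions are
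nested.}

\begin{thm}[{\cite[Theorem~4.3]{GLS12}}]\label{thm:rules}
If the leaves of a derivation carry arbitrary valid annotations, then Comb and
Division produce a valid annotation at every node. In particular, each rule
preserves validity.
\end{thm}

\begin{proof}
Let the leaves be annotated with $t_i'=\ell_i(x,0,0)+r_i$, and let $N$ be a node
with term $t=\ell+c$. The rules treat the $r_i$ exactly as
Definition~\ref{def:function} treats the $u_i$. Hence $N$ is annotated with
$t'=\ell(x,0,0)+F_N(r_1,\dots,r_m)$, which satisfies~(3). By
Lemma~\ref{lem:shift},
\[
  t'=F_N(t_1',\dots,t_m')\qquad\text{and}\qquad t=F_N(t_1,\dots,t_m).
\]
Since $F_N$ is nondecreasing and $F_N(\bz)=0$, the inequalities $t_i'\le0$
imply $t'\le0$, and the inequalities $t_i\le t_i'$ imply $t\le t'$. This proves
(1) and~(2).
\end{proof}

For a valid sequent with $t=c>0$, conditions (1)--(3) say that $(t'\le0)$
follows from $A$, is false under $B$, and contains only common variables; this
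is \cite[Corollary~4.4]{GLS12}. When the leaves are annotated by Hyp-A and
Hyp-B we have $(r_1,\dots,r_m)=(\bt_A(0,y),\bz)$, so the annotation of the root
is exactly the formula $I$ of Theorem~\ref{thm:main}.

\subsection{Sequences of interpolants}
\label{sec:sequences}

Abstraction refinement asks for one interpolant at each position of a
conjunction $\phi_1\land\dots\land\phi_n$, each strong enough to establish the
next. For this property \cite{GLS12} appeals to a general theorem of
\cite{CGS10}. For a cutting-plane refutation it is one more use of monotonicity.

\begin{cor}
Let $\phi_1,\dots,\phi_n$ be conjunctions of inequalities. Fix a refutation of
$\phi_1\land\dots\land\phi_n$, and assign each leaf to one $\phi_k$ containing
it. Let $I_k$ be the resulting interpolant of Theorem~\ref{thm:main} for
$(\phi_1\land\dots\land\phi_k,\ \phi_{k+1}\land\dots\land\phi_n)$. Then
$I_k\land\phi_{k+1}\models I_{k+1}$ for $0\le k<n$.
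\end{cor}

\begin{proof}
Let $\bt_{\phi_k}$ be the vector of terms of the leaves assigned to $\phi_k$. By
\eqref{eq:two}, $I_k$ is equivalent to
$F(\bt_{\phi_1},\dots,\bt_{\phi_k},\bz,\dots,\bz)\le0$. If $\phi_{k+1}$ holds,
replacing the next block $\bz$ by $\bt_{\phi_{k+1}}\le\bz$ cannot increase $F$.
\end{proof}

\section{Interpolation with modular equalities}
\label{sec:modular}

A second calculus in \cite[\S3.2]{GLS12}, derived from \cite{BKRW10}, avoids
ceilings at the price of larger interpolants. In place of Division it has the
rule \textbf{Strengthen}, which passes from $(t\le0)$ to $(t+k\le0)$, where
$t=\ell+c$, the integer $d>0$ divides every coefficient of $\ell$, and
$k\defas d\ceil{c/d}-c$. Since $t+k=d\ceil{t/d}$ at integer points, we have
\begin{equation}\label{eq:sound}
  (t\le0)\models(t+k\le0).
\end{equation}
No further fact about rounding is needed to justify the calculus.

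\begin{defi}[{Valid set annotation \cite[Definition~3.4]{GLS12}}]
Let $S$ be a finite set of pairs $\langle t',E\rangle$, where $t'$ is a linear
term and $E$ is a conjunction of equalities and modular equalities. The sequent
$(A,B)\vdash(t\le0)\,[S]$ is \emph{valid} if
\begin{enumerate}[(1)]
\item $A\models\varphi_S$, where
  $\varphi_S\defas\bigvee_{\langle t',E\rangle\in S}\bigl((t'\le0)\land E\bigr)$;
\item $B\land E\models(t\le t')$ for every pair in $S$;
\item for every pair in $S$, $t'\preceq A$, $(t-t')\preceq B$, and $E$ contains
  only common variables.
\end{enumerate}
\end{defi}

\begin{defi}[Rules for set annotations]\label{def:setrules}
Hyp-A annotates $(t\le0)$ with $\{\langle t,\top\rangle\}$, and Hyp-B with
$\{\langle0,\top\rangle\}$. Comb forms all pairs
$\langle a_1t_1'+a_2t_2',\,E_1\land E_2\rangle$, taking one pair
$\langle t_i',E_i\rangle$ from each premise. Strengthen replaces each pair
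$\langle t',E\rangle$ by
\[
  \langle t'+k,\ E\rangle
  \qquad\text{and}\qquad
  \langle t'+j,\ E\land\exists x.(t'+j=0)\rangle\quad\text{for }0\le j<k.
\]
Here $\exists x.(\sum_i a_ix_i+s=0)$ stands for the equivalent modular equality
$s\equiv0 \pmod{\gcd_i a_i}$, or for $s=0$ if no $A$-local variable occurs.
\end{defi}

In \cite{GLS12} the premise of Strengthen must be annotated with a single pair
$\langle t',\top\rangle$. The authors impose this to shorten their proof, and
note that \cite{BKRW10} has no such restriction. We do not need it either.

\begin{thm}[{cf.\ \cite[Theorem~3.6]{GLS12}}]
The rules of Definition~\ref{def:setrules} preserve validity.
\end{thm}

\begin{proof}
The sequents given by Hyp-A and Hyp-B are valid, and both other rules preserve
condition~(3) by their form. For Comb, a model of $A$ satisfies one disjunct
from each premise and hence their combination, which gives~(1); and (2) follows
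by combining $t_1\le t_1'$ with $t_2\le t_2'$.

For Strengthen, (1) holds because an integer $t'\le0$ either satisfies
$t'+k\le0$ or equals $-j$ for some $0\le j<k$. Condition~(2) is unchanged for
the pair $\langle t'+k,E\rangle$. For the other pairs, take a model of
$B\land E\land\exists x.(t'+j=0)$; we must show $t+k\le t'+j$. None of $B$, $E$
and $t-t'$ involves $x$, so we may change $x$ to make $t'+j=0$. Then
$t\le t'=-j\le0$, and \eqref{eq:sound} gives $t+k\le0=t'+j$.
\end{proof}

\begin{cor}[{\cite[Corollary~3.7]{GLS12}}]
If $(A,B)\vdash(c\le0)\,[S]$ is valid and $c>0$, then $\varphi_S$ is an
interpolant for $(A,B)$.
\end{cor}

\begin{proof}
By (1), $A\models\varphi_S$. By (2), $B\land E\models(t'\ge c)$, so $B$ refutes
every disjunct. By (3), only common variables occur.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is \cite{Pud97} and \cite{GLS12}, to which the construction and
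the theorem are due. Pudl\'ak fixes the values of the common variables and
replaces each line of a refutation by two inequalities, one for each side,
whose sum is at least as strong as the line. Division preserves this property
because $\ceil{p}+\ceil{q}\ge\ceil{p+q}$. He also observes that the constants
of one side are computed by monotone operations, and uses this to derive lower
bounds from monotone circuit complexity. His circuit is essentially the term
$F(\cdot,\bz)$. The difference here is that monotonicity, applied to the
arguments from both sides, serves as the proof of correctness itself.

Griggio, Le and Sebastiani keep the common variables symbolic. They carry the
three conditions of Definition~\ref{def:valid} through the refutation, using
subadditivity in the form $\ceil{p-q}\ge\ceil{p}-\ceil{q}$. The recent survey
\cite{Rum26} likewise presents the construction by means of an interpolating
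division rule. For a refutation without Division, $F$ is linear and
Theorem~\ref{thm:main} reduces to the usual argument by Farkas multipliers
\cite{Pud97,McM05} (see \cite[Lemma~14]{Rum26}), which was our model.

Viewing a cutting-plane derivation as a function of the right-hand sides is a
standard idea in integer programming. Chv\'atal functions were introduced by
Blair and Jeroslow \cite{BJ82}; see also \cite[Chapter~23]{Sch86}, and
\cite{BMRW17} for their use in describing projections of mixed-integer sets.
Definition~\ref{def:function} and Lemma~\ref{lem:shift} are elementary pieces of
that theory, and we claim no novelty for them.

Other interpolation results concern different proof systems. For variables
ranging over $\{0,1\}$, monotone real circuits have been extracted from semantic
cutting-plane proofs \cite{FHL16} and from branch-and-bound trees with general
disjunctions \cite{GP23}. Such circuits may use arbitrary nondecreasing gates,
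and need not be terms of arithmetic. For \laint, algorithms based on
divisibility predicates appear in \cite{JCG08,BKRW10,KLR10}, and \cite{CHN13}
handles case splits on inequalities that mix local variables of $A$ and $B$.

\section{Conclusions}
\label{sec:concl}

We have proved the interpolation theorem of \cite{GLS12} for arbitrary
cutting-plane refutations of conjunctions of linear constraints, with the same
interpolant and a linear bound on its size. The only induction is the identity
of Lemma~\ref{lem:shift}, and the partition into $A$ and $B$ enters only at the
root. From there on, the proof for the integers is the same as the proof for
the rationals.

\end{document}
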